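\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\def\a{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\p{\mathbf{p}}
\def\bt{\mathbf{t}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\om{\boldsymbol{\omega}}
\def\zero{\mathbf{0}}
\def\A{\mathbf{A}}
\def\G{\mathbf{G}}
\def\real{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{The price of locality on the simplex:\\ Sparsity bounds for continuous codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
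\maketitle

\begin{abstract}
Weighted $\ell_1$ minimization on the simplex writes a point of $\real^d$ as a convex combination of at most $d+1$ atoms, continuously in the point. It is known to solve a weighted $\ell_0$ problem in which distances are measured from a Delaunay circumcenter. We ask what is achievable when distances are measured from the point itself. For every $d\ge2$, we show that continuous $(d+1)$-sparse codes cannot guarantee any constant approximation factor, whichever regularizer produces them. We then count the further nonzeros that a continuous, exact code needs in order to use only atoms within $1+\eps$ times the smallest feasible distance. For the worst dictionary of at most $m$ atoms, with $m\ge 2d+1$ and $\eps\le1/360$, this number is at least of order $\min\{d,\eps^{-1}\log(2+\eps d)\}$ and at most of order $\min\{d,\eps^{-1}\log(2+\eps m)\}$. The bounds match when $m=O(d)$. If also $\eps\le 1/(120d)$, the optimal total sparsity is exactly $2d+1$. The upper bounds are attained by a weighted $\ell_1$ program with a small ridge term, for weights that we show to exist.
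\end{abstract}

\section{Introduction}
Local sparse coding seeks to represent a point $\y\in\real^d$ as a convex combination of a few nearby columns of a dictionary $\A=[\a_1,\dots,\a_m]$. Write $\Delta^m$ for the probability simplex and $P(\y)=\{\x\in\Delta^m:\A\x=\y\}$ for the set of codes of $\y$. \citet{ttb} study the program
\begin{equation}\label{eq:l1}
\min_{\x\in P(\y)}\quad\sum_{j=1}^m x_j\|\y-\a_j\|^2 .
\end{equation}
When the Delaunay triangulation of the atoms is unique and $\y$ is interior to one of its simplices, they prove that the solution is supported on that simplex and that it also solves
\begin{equation}\label{eq:l0}
\min_{\x\in P(\y)}\quad\frac1{\|\x\|_0}\sum_{j\in\supp\x}\|\cc-\a_j\|^2 ,
\end{equation}
where $\cc$ is the circumcenter of the simplex. This is a local counterpart of the $\ell_0$--$\ell_1$ equivalence in compressive sensing (CS).

The center $\cc$ in \eqref{eq:l0} is defined through the simplex that is being sought, and it may lie far from $\y$. For \eqref{eq:l1} the center is immaterial, because moving it adds a constant to the objective on $P(\y)$. For \eqref{eq:l0} it matters, and the version that expresses the goal of using atoms near $\y$ is centered at $\y$. Two questions follow. Does the equivalence survive this change, perhaps approximately or with a better regularizer? If it does not, how much sparsity must be given up to restore it? In both questions we require the code to be continuous in $\y$. The solution of \eqref{eq:l1} has this property, as does the output of an unrolled encoder. Without it, Carath\'eodory's theorem gives optimally local codes with $d+1$ nonzeros.

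\textbf{Related work}: The closest results are the equivalence of \citet{ttb}, its revision and stability analysis by \citet{kds}, and the theorem of \citet{mmt} that the penalized form of \eqref{eq:l1} is $(d+1)$-sparse and finds the Delaunay simplex when the penalty is small. Earlier, \citet{rajan} related \eqref{eq:l1} to the Delaunay triangulation and proved that this triangulation minimizes the largest enclosing radius of a simplex. That guarantee concerns the worst simplex of the dictionary, whereas we compare with the optimum at each point. Continuous barycentric coordinates, without sparsity or locality constraints, go back to \citet{kalman}. Approximate Carath\'eodory theorems \citep{mirrokni,tinarrage} trade sparsity against reconstruction error at a single point, while our codes reconstruct exactly. We are not aware of earlier bounds on the tradeoff studied here.

Our tools are classical. The upper bound uses generic weights as in the theory of regular triangulations \citep{drs}, selection by partitions of unity \citep{michael}, and the width estimate of \citet{carlpajor} together with its dual form. The lower bounds use a degree argument in the manner of \citet{kkm}.

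\textbf{Contributions}: Let $d\ge 2$. Theorem~\ref{thm:gap} gives dictionaries of $n(d-1)$ atoms on which every continuous $(d+1)$-sparse code misses the optimum of \eqref{eq:l0}, recentered at $\y$, by a factor $n^2/100$. Next, let $s(d,m,\eps)$ be the sparsity that continuous codes need, on the worst dictionary of at most $m$ atoms, to keep the farthest atom in use within $1+\eps$ times the smallest feasible distance. For $m\ge2d+1$ and $0<\eps\le1/360$, Theorem~\ref{thm:main} shows that
\[
c\,\min\Big\{d,\frac{\log(2+\eps d)}{\eps}\Big\}\ \le\ s(d,m,\eps)-(d+1)\ \le\ \min\Big\{d,\ C\,\frac{\log(2+\eps m)}{\eps}\Big\}
\]
with absolute constants $c,C>0$, and that $s(d,m,\eps)=2d+1$ if $\eps\le1/(120d)$. Thus for fixed small $\eps$ and dictionaries of polynomial size, locality costs $\Theta(\log d)$ nonzeros in the worst case. The rate $1/\eps$ is quadratically better than the rate $1/\eps^2$ of sketches that preserve all distances from a query to the atoms \citep{nn}.

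\section{Proposed Metric}
Throughout, $d\ge2$ and dictionaries are in general position: the atoms affinely span $\real^d$, no $d+1$ of them lie on a hyperplane, and no $d+2$ lie on a sphere. The Delaunay triangulation is then unique. We write $K$ for the convex hull of the atoms and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}
For $\y\in K$ and $\x\in\Delta^m$, the \emph{recentered weighted $\ell_0$ metric} and the \emph{support radius} are
\[
\ell_{\y,0}(\x)=\frac1{\|\x\|_0}\sum_{j\in\supp\x}\|\y-\a_j\|^2,
\qquad
\rho_\y(\x)=\max_{j\in\supp\x}\|\y-\a_j\| .
\]
The \emph{smallest feasible radius} is $r(\y)=\min_{\x\in P(\y)}\rho_\y(\x)$.
\end{definition}

\begin{definition}
A \emph{coder} is a continuous map $\x:K\to\Delta^m$ with $\A\x(\y)=\y$. It is \emph{$s$-sparse} if $\|\x(\y)\|_0\le s$ for all $\y\in K$, and \emph{$(1+\eps)$-local} if $\rho_\y(\x(\y))\le(1+\eps)r(\y)$ for all $\y\in K$. We let $s(d,m,\eps)$ be the least $s$ such that every dictionary of at most $m$ atoms in $\real^d$ has an $s$-sparse, $(1+\eps)$-local coder.
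\end{definition}

The polytope $P(\y)$ is Hausdorff continuous in $\y\in K$ by the error bound of \citet{hoffman}. By Berge's maximum theorem, any objective that is continuous in $(\x,\y)$ and has a unique minimizer on each $P(\y)$ therefore defines a coder. Program \eqref{eq:l1} defines a $(d+1)$-sparse one. Our first theorem applies to all coders with this sparsity.

\begin{theorem}\label{thm:gap}
For all $d\ge2$ and $n\ge3$ there is a dictionary of $n(d-1)$ atoms in $\real^d$ such that every $(d+1)$-sparse coder satisfies, on a nonempty open set of points $\y$,
\[
\rho_\y(\x(\y))>\frac n7\,r(\y)
\qquad\text{and}\qquad
\ell_{\y,0}(\x(\y))>\frac{n^2}{100}\,\min_{\x\in P(\y)}\ell_{\y,0}(\x).
\]
\end{theorem}

\begin{proof}
Take the vertices of the product of a regular $n$-gon inscribed in the unit circle and a simplex in $\real^{d-2}$ of diameter at most $\eta$ with the origin in its interior. The second factor is a point when $d=2$. Each vertex $\a$ of the product has exactly $d$ neighbors, two within distance $2\pi/n$ and $d-2$ within distance $\eta$. Let $T_\a$ consist of $\a$ and its neighbors. The edges at $\a$ generate the tangent cone at $\a$, and $\zero\in\inter K$. Hence $\y_\a=(1-\tau)\a$ is interior to $\conv T_\a$ for small $\tau>0$. Since $2\pi<6.3$ and $8\pi^2<81$, small choices of $\eta$ and $\tau$ give, for every atom $\a$,
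\begin{equation}\label{eq:corner}
\y_\a\in\inter\conv T_\a,\quad \|\y_\a\|>0.9,\quad
\max_{\bb\in T_\a}\|\y_\a-\bb\|<\frac{6.3}n,\quad
\sum_{\bb\in T_\a}\|\y_\a-\bb\|^2<\frac{81}{n^2}.
\end{equation}
These conditions and $\zero\in\inter K$ are open. We may thus perturb the atoms so that they are in general position and no $d$ of them have $\zero$ in their affine hull.

Let $\x$ be a $(d+1)$-sparse coder and let $S$ be the set of atoms used by $\x(\zero)$. Then $|S|=d+1$ and $\zero\in\inter\conv S$. Consider the points of $\inter\conv S$ at which the coder uses exactly $S$. They form an open set, because positive entries stay positive nearby and no further entry is allowed. They form a relatively closed set, because a limiting code is supported in $S$ and an interior point needs all of $S$. By connectedness the coder uses $S$ on all of $\inter\conv S$.

Fix $\a\in S$. Then $\y_\a\in\inter\conv S$. Since $\zero\in\conv S$, some $\bb\in S$ has $\langle\a,\bb\rangle\le0$, and so $\|\y_\a-\bb\|\ge\|\y_\a\|>0.9$. For $\y$ near $\y_\a$, the coder therefore has $\rho_\y>0.9$ and $\ell_{\y,0}>0.81/(d+1)$. By \eqref{eq:corner}, the code supported on $T_\a$ has $\rho_\y<6.3/n$ and $\ell_{\y,0}<81/(n^2(d+1))$.
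\end{proof}

\section{Sparse Coding Program}
We now show that locality can be recovered with few additional nonzeros. The coder has the form
\begin{equation}\label{eq:program}
\x(\y)=\argmin_{\x\in P(\y)}\quad\sum_{j=1}^m w_j(\y)\,x_j+\mu\|\x\|^2,
\end{equation}
where the $w_j$ are positive and continuous and $\mu>0$. Weights that grow steeply with the distance to $\y$ exclude far atoms. Each parameter through which the weights depend on $\y$ will cost one nonzero, so the task is to describe $\y$ by few parameters.

Fix a dictionary and $0<\eps\le1$. Let $r_0$ be half the smallest distance between two atoms, and put
\[
\bar r(\y)=\max\{r(\y),r_0\},\qquad S_{ij}(\y)=\|\y-\a_i\|+\|\y-\a_j\| .
\]
The sublevel sets of $r$ are finite unions of closed sets, so $r$ and $\bar r$ are lower semicontinuous. If $\y$ is not an atom, every code of $\y$ uses at least two atoms, and $\bar r(\y)=r(\y)$. Also $S_{ij}\ge2r_0$ for $i\ne j$. Define the near and far indices
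\[
N(\y)=\{i:\|\y-\a_i\|\le r(\y)\},\qquad F(\y)=\{j:\|\y-\a_j\|>(1+\eps)r(\y)\}.
\]

\begin{definition}
A point $\bt\in\real^d$ is a \emph{proxy} for $\y\in K$ if
\[
|\langle\y-\bt,\a_j-\a_i\rangle|<\tfrac\eps4\,\bar r(\y)\,S_{ij}(\y)\qquad\text{for all }i\ne j .
\]
\end{definition}

A proxy need not be close to $\y$, but it separates the near atoms from the far ones. Indeed, let $i\in N(\y)$ and $j\in F(\y)$. Then $\|\y-\a_j\|-\|\y-\a_i\|\ge\eps\bar r(\y)$; when $\y$ is an atom, this holds because the left side is at least $2r_0$. Consequently
\begin{equation}\label{eq:margin}
\begin{aligned}
\|\bt-\a_j\|^2-\|\bt-\a_i\|^2
&=\|\y-\a_j\|^2-\|\y-\a_i\|^2+2\langle\y-\bt,\a_j-\a_i\rangle\\
&\ge\tfrac\eps2\,\bar r(\y)S_{ij}(\y)\ \ge\ \eps r_0^2 .
\end{aligned}
\end{equation}

\textbf{Weights:} The first step turns a $q$-parameter family of proxies into a coder.

\begin{lemma}\label{lem:weights}
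Let $\varphi:K\to\real^q$ and $\Phi:\real^q\to\real^d$ be continuous, and suppose that $\Phi(\varphi(\y))$ is a proxy for $\y$ for every $\y\in K$. Then, for suitable $w_j$ and $\mu$, program \eqref{eq:program} defines a $(d+1+q)$-sparse, $(1+\eps)$-local coder.
\end{lemma}

\begin{proof}
Let $E=\{\vv\in\real^m:\A\vv=\zero,\ \sum_jv_j=0\}$. A \emph{circuit} is a nonzero vector of $E$ with minimal support. There are finitely many circuits up to scaling, so we can fix $M\ge1$ with $\|\vv\|_1\le M|v_j|$ for every circuit $\vv$ and every $j\in\supp\vv$. Choose $\beta>0$ with $\exp(\beta\eps r_0^2)\ge4M$, and define $\w^0:\real^q\to\real^m$ by
\[
w^0_j(\uu)=\exp\big(\beta\|\Phi(\uu)-\a_j\|^2\big)\ge1 .
\]
By \eqref{eq:margin}, every $\w'$ with $\|\w'-\w^0(\varphi(\y))\|_\infty\le\frac12$ is positive and satisfies
\begin{equation}\label{eq:steep}
w'_j>Mw'_i\qquad\text{for } i\in N(\y),\ j\in F(\y).
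\end{equation}

For a set $J$ of $d+q+2$ indices, let $L_J$ be the space of $\w\in\real^m$ for which $(w_j)_{j\in J}$ are the values of an affine function at $(\a_j)_{j\in J}$. It has codimension at least $q+1$. Let $Z$ be the union of the $L_J$. Triangulate a cube $Q\supset\varphi(K)$ finely, and let $W:Q\to\real^m$ be the piecewise affine map whose vertex values are small generic perturbations of those of $\w^0$, so that $\|W-\w^0\|_\infty\le\frac14$ on $Q$. The values at the $q+1$ vertices of any simplex are linearly independent modulo each $L_J$. Hence the compact set $W(Q)$ misses the closed set $Z$. Fix $0<\mu\le\frac18$ such that no point of $Z$ is within $\ell_\infty$ distance $2\mu$ of $W(Q)$, and set $\w(\y)=W(\varphi(\y))$.

The objective in \eqref{eq:program} is continuous and strictly convex in $\x$, so it defines a coder. Fix $\y$ and let $\x=\x(\y)$. By first order optimality, $\x$ minimizes $\langle\w',\cdot\rangle$ on $P(\y)$, where $\w'=\w(\y)+2\mu\x$. This vector lies outside $Z$ and satisfies \eqref{eq:steep}.

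We can move from $\x$ in both directions along any vector of $E$ supported in $\supp\x$, so $\w'$ is orthogonal to all such vectors. Equivalently, the entries of $\w'$ on $\supp\x$ are the values of an affine function at the corresponding atoms. Since $\w'\notin Z$, we get $\|\x\|_0\le d+q+1$.

Suppose that $x_j>0$ for some $j\in F(\y)$, and take $\x'\in P(\y)$ supported in $N(\y)$. Every vector of $E$ is a sum of circuits whose nonzero entries have the same signs as its own \citep{rockafellar}. Applied to $\x'-\x$, this gives a circuit $\vv$ with $v_j<0$, whose positive entries lie in $N(\y)$ and whose negative entries lie in $\supp\x$. Thus $\vv$ is a feasible direction at $\x$. By \eqref{eq:steep},
\[
\langle\w',\vv\rangle\le\|\vv\|_1\max_{i\in N(\y)}w'_i-w'_j|v_j|<0,
\]
which contradicts optimality. Hence the coder is $(1+\eps)$-local.
\end{proof}

\textbf{Measurements:} The parameters come from a CS matrix with a null space property at every atom. The next lemma is a simultaneous form of the estimate of \citet{carlpajor}. We include a proof, which uses Maurey's sampling argument in the manner of \citet{bellec}.

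\begin{lemma}\label{lem:nsp}
For $0<\theta\le1$ there is $\G\in\real^{k\times d}$, with $k\le C_0\theta^{-2}\log(2+\theta^2m)$ and $C_0$ absolute, such that for every index $l$ and every $\z=\sum_j\alpha_j(\a_j-\a_l)\in\ker\G$,
\begin{equation}\label{eq:nsp}
\|\z\|\le\theta\sum_j|\alpha_j|\,\|\a_j-\a_l\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $T_l$ be the set of unit vectors $\pm(\a_j-\a_l)/\|\a_j-\a_l\|$, $j\ne l$, and let $\Sigma_l=\{\z/\theta:\z\in\conv T_l,\ \|\z\|=\theta\}$. By scaling, \eqref{eq:nsp} holds if $\ker\G$ misses $\Sigma_l$. We may assume that $\Sigma_l$ is nonempty. Put $n=\lceil\theta^{-2}\rceil$ and $\Lambda=n\log(e+2em/n)$. Bernoulli's inequality gives $\Lambda\ge\log m$.

There are at most $\binom{2m+n}{n}\le e^\Lambda$ averages of $n$ elements of $T_l$. Let $U$ be the symmetric set obtained by normalizing the nonzero averages. Given $\z\in\conv T_l$ with $\|\z\|=\theta$, let $\z_n$ be the average of $n$ independent random elements of $T_l$ with mean $\z$. Then $\mathbb E\|\z_n\|^2\le\theta^2+1/n\le2\theta^2$. For every fixed $\g\in\real^d$,
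\[
\langle\g,\z\rangle=\mathbb E\langle\g,\z_n\rangle\le\sqrt2\,\theta\max_{\uu\in U}\langle\g,\uu\rangle .
\]
For a standard Gaussian $\g$, the last maximum has expectation at most $\sqrt{2\Lambda}$. The Gaussian width $\mathbb E\max_{\z\in\Sigma_l}\langle\g,\z\rangle$ is therefore at most $2\sqrt\Lambda$.

Let $\G$ have independent standard Gaussian entries and $k=\lceil24\Lambda\rceil$ rows. The inequality of \citet{gordon} states that the expected minimum of $\|\G\z\|$ over a closed subset of the unit sphere is at least $k/\sqrt{k+1}$ minus the Gaussian width of the subset. For $\Sigma_l$ this is at least $(\sqrt{12}-2)\sqrt\Lambda>\sqrt{2\Lambda}$. The minimum is a $1$-Lipschitz function of $\G$, so by Gaussian concentration it vanishes with probability less than $e^{-\Lambda}\le1/m$. A union bound over $l$ finishes the proof.
\end{proof}

\textbf{Proxies:} We use the matrix $\G$ twice. The measurements $\G\y$ locate $\y$ to relative accuracy $O(\theta)$. A correction in the row space of $\G$ then improves the accuracy to $O(\theta^2)$ along all differences of atoms, and these are the only directions that a proxy has to respect.

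\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every dictionary of $m$ atoms in $\real^d$ and every $0<\eps\le1$, there are weights $w_j$ and $\mu>0$ for which \eqref{eq:program} is a $(1+\eps)$-local coder with at most
\[
d+1+\min\{d,\ C\eps^{-1}\log(2+\eps m)\}
\]
nonzeros at each point.
\end{theorem}

\begin{proof}
Each point is its own proxy, so Lemma~\ref{lem:weights} applies with $q=d$. For the other bound, take $\G$ from Lemma~\ref{lem:nsp} with $\theta=\sqrt\eps/7$. We verify the hypothesis of Lemma~\ref{lem:weights} with $q=2k$.

\emph{Step 1: points with equal measurements are close.} Let $\y,\y'\in K$ satisfy $\G\y=\G\y'$, and put $R=\max\{\bar r(\y),\bar r(\y')\}$. Choose codes $\x,\x'$ of these points with support radii at most $R$, and choose $l\in\supp\x$. Then
\[
\y-\y'=\sum_jx_j(\a_j-\a_l)-\sum_jx'_j(\a_j-\a_l).
\]
The distance $\|\a_j-\a_l\|$ is at most $2R$ on $\supp\x$ and at most $2R+\|\y-\y'\|$ on $\supp\x'$. By \eqref{eq:nsp}, $\|\y-\y'\|\le\theta(4R+\|\y-\y'\|)$. Since $\theta\le1/7$, we obtain $\|\y-\y'\|\le5\theta R$.

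\emph{Step 2: a continuous first estimate.} For $\bt\in\real^d$ let
\[
V_\bt=\real^k\setminus\G\big(\{\y\in K:\|\y-\bt\|\ge6\theta\bar r(\y)\}\big).
\]
The set in braces is compact because $\bar r$ is lower semicontinuous, so $V_\bt$ is open. A point outside $\G(K)$ lies in every $V_\bt$. For $\uu\in\G(K)$, let $\bt$ minimize $\bar r$ on the compact fiber $\{\y\in K:\G\y=\uu\}$. By Step 1, every $\y$ in the fiber has $\|\y-\bt\|\le5\theta\bar r(\y)$, so $\uu\in V_\bt$. Thus the $V_\bt$ cover $\real^k$. Take a locally finite partition of unity $(\psi_\bt)$ subordinate to this cover and put $\tau(\uu)=\sum_\bt\psi_\bt(\uu)\,\bt$. The map $\tau$ is continuous, and by convexity of balls,
\begin{equation}\label{eq:first}
\|\y-\tau(\G\y)\|<6\theta\,\bar r(\y)\qquad\text{for all }\y\in K .
\end{equation}

\emph{Step 3: the correction.} Fix $\y$, put $\z=\y-\tau(\G\y)$, and let $\a_l$ be an atom nearest to $\y$. Consider the norm
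\[
\|\vv\|_{(l)}=\min\Big\{\sum_j|\alpha_j|\,\|\a_j-\a_l\|:\ \vv=\sum_j\alpha_j(\a_j-\a_l)\Big\}
\]
on $\real^d$. By \eqref{eq:nsp}, $|\langle\z,\vv\rangle|\le\theta\|\z\|\|\vv\|_{(l)}$ for $\vv\in\ker\G$. The Hahn--Banach theorem extends this functional from $\ker\G$ to a functional $\langle\z',\cdot\rangle$ that obeys the same bound on $\real^d$. As $\z-\z'$ is orthogonal to $\ker\G$, we have $\z'=\z-\G^\top\h$ for some $\h\in\real^k$. For every $j$,
\[
|\langle\z',\a_j-\a_l\rangle|\le\theta\|\z\|\,\|\a_j-\a_l\|\le2\theta\|\z\|\,\|\y-\a_j\| .
\]
Together with \eqref{eq:first}, this gives $|\langle\z',\a_j-\a_i\rangle|\le12\theta^2\bar r(\y)S_{ij}(\y)$ for all $i\ne j$. Since $12\theta^2<\eps/4$, the point $\tau(\G\y)+\G^\top\h$ is a proxy for $\y$.

For fixed $\h$, the set of $\y$ for which $\tau(\G\y)+\G^\top\h$ is a proxy is open in $K$, again by lower semicontinuity of $\bar r$. For fixed $\y$, the set of such $\h$ is convex, and we have just seen that it is nonempty. A second partition of unity therefore gives a continuous choice $\h(\y)$. Lemma~\ref{lem:weights} now applies with $\varphi(\y)=(\G\y,\h(\y))$ and $\Phi(\uu,\h)=\tau(\uu)+\G^\top\h$.
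\end{proof}

\section{Extremal Examples}
In this section we construct dictionaries on which additional nonzeros are unavoidable. The data lie just above a facet of $K$. Every code must use the $d$ vertices of this facet and some atom above it. As the point moves in a $q$-dimensional family, locality changes which upper atoms are allowed, and continuity forces $q+1$ of them to be in use at once.

\begin{lemma}\label{lem:degree}
Let $\bb_1,\dots,\bb_d,\f_1,\dots,\f_n\in\real^d$ and $\om_1,\dots,\om_n\in\real^q$. Let $D\subset\real^q$ be compact and convex with $\zero\in\inter D$, and let $\y:D\to\real^d$ be continuous. Put
\[
R(\uu)=\min_i\|\y(\uu)-\f_i\|,\qquad I(\uu)=\{i:\|\y(\uu)-\f_i\|\le(1+\eps)R(\uu)\}.
\]
Suppose that
\begin{enumerate}
\item[(a)] $\y(\uu)\in\inter\conv\{\bb_1,\dots,\bb_d,\f_i\}$ for all $\uu\in D$ and all $i$;
\item[(b)] $\|\y(\uu)-\bb_l\|<R(\uu)$ for all $\uu\in D$ and all $l$;
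\item[(c)] $\zero\notin\conv(\{\uu\}\cup\{\om_i:i\in I(\uu)\})$ for all $\uu\in\partial D$.
\end{enumerate}
Then $s(d,d+n,\eps)\ge d+1+q$.
\end{lemma}

\begin{proof}
The hypotheses persist under small perturbations of the $\bb_l$ and $\f_i$, with the map $\y$ held fixed. For (a) and (b) this follows from compactness. If (c) failed at points $\uu_\nu$ for perturbations tending to zero, we could pass to a subsequence along which $\uu_\nu\to\uu$ and the index set is a fixed $I$. Then $I\subset I(\uu)$ and (c) would fail at $\uu$. So we may assume that the $d+n$ points form a dictionary in general position.

Consider a $(1+\eps)$-local coder, and let $\xi_i(\uu)$ be the coefficient of $\f_i$ in the code of $\y(\uu)$. By (a) and (b), $r(\y(\uu))\le R(\uu)$. Hence $\xi_i(\uu)=0$ for $i\notin I(\uu)$. By (a), there is an affine function $H$ that vanishes at the $\bb_l$ and is positive at every $\f_i$ and every $\y(\uu)$. The numbers
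\[
\pi_i(\uu)=\xi_i(\uu)H(\f_i)/H(\y(\uu))
\]
are continuous in $\uu$, nonnegative, and sum to one. Let $\x^{(i)}$ be the code of $\y(\uu)$ in the $i$th simplex of (a). The coder's output and $\sum_i\pi_i(\uu)\x^{(i)}$ are codes of the same point, and they agree on the $\f_i$. The $\bb_l$ are affinely independent, so the two codes are equal. In particular, the coder uses all of $\bb_1,\dots,\bb_d$.

Let $\Psi(\uu)=\sum_i\pi_i(\uu)\om_i$. By (c), the linear homotopy from the identity to $\Psi$ has no zero on $\partial D$. Thus $\Psi$ has Brouwer degree one at $\zero$, and its image contains a neighborhood of $\zero$. The convex hulls of at most $q$ of the $\om_i$ have measure zero in $\real^q$. Hence at some $\uu$, at least $q+1$ of the $\pi_i(\uu)$ are positive.
\end{proof}

The first example has $2d+1$ atoms, and at some point a local coder must use all of them.

\begin{theorem}\label{thm:dense}
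If $d\ge2$, $m\ge2d+1$ and $0<\eps\le1/(120d)$, then $s(d,m,\eps)=2d+1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let the unit vectors $\vv_1,\dots,\vv_d\in\real^{d-1}$ be the vertices of a regular simplex $V$ centered at the origin. Then $V=\{\p:\langle\p,\vv_i\rangle\ge-1/(d-1)\text{ for all }i\}$. Put $\kappa=1/(4d)$ and
\[
\bb_i=(\vv_i,0),\qquad\f_i=(3\vv_i,4+2\kappa)\quad(1\le i\le d),\qquad\f_0=(\zero,5+2\kappa).
\]
For $\uu=(\p,t)\in\real^{d-1}\times\real$ let $\y(\uu)=(\p,t+2\kappa)$, and let
\[
D=\{(\p,t):\ t\ge-\kappa,\quad 3\langle\p,\vv_i\rangle\ge t-\kappa\ \text{ for }1\le i\le d\}.
\]
Summing the last $d$ inequalities gives $t\le\kappa$ on $D$. Also $\langle\p,\vv_i\rangle\ge-2\kappa/3$, so $\p\in\frac23\kappa(d-1)V$. Hence $\|\p\|<1/6$ and $\|\uu\|<1/4$. Thus $D$ is a $d$-simplex with $\zero$ in its interior. Number its facets $0,1,\dots,d$ in the order of the inequalities, and let $\om_i$ be the vertex opposite facet $i$. We check the hypotheses of Lemma~\ref{lem:degree} with $q=d$.

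For (a), fix $i$ and write $\y(\uu)=(1-\sigma)(\z,0)+\sigma\f_i$. The last coordinate gives $0<\sigma\le3\kappa/4\le3/32$. For each $l$,
\[
(1-\sigma)\langle\z,\vv_l\rangle\ge\langle\p,\vv_l\rangle-3\sigma\ge-\tfrac23\kappa-\tfrac94\kappa>-3\kappa .
\]
So $\langle\z,\vv_l\rangle>-4\kappa=-1/d$, and $\z\in\inter V$. For (b), note that $\|\y(\uu)-\bb_l\|<2$, while $|R(\uu)-5|<1/4$ because every $\f_i$ is at distance $5$ from $\y(\zero)$.

For (c), direct expansion gives
\[
\|\y(\uu)-\f_i\|^2-\|\y(\uu)-\f_0\|^2=2t-6\langle\p,\vv_i\rangle\qquad(1\le i\le d).
\]
On facet $i\ge1$, the $i$th difference equals $2\kappa$. On facet $0$, the differences have average $-2\kappa$. Since $R(\uu)^2<28$, every $\uu$ on facet $i\in\{0,\dots,d\}$ satisfies
\[
\|\y(\uu)-\f_i\|^2\ge R(\uu)^2+2\kappa>\Big(1+\frac1{56d}\Big)R(\uu)^2>(1+\eps)^2R(\uu)^2 .
\]
Thus $i\notin I(\uu)$. The convex hull in (c) then lies in facet $i$, which does not contain $\zero$.
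\end{proof}

For larger $\eps$, we flatten the facet so that it is wide in $q$ directions and thin in the others.

\begin{lemma}\label{lem:prism}
Let $1\le q\le d-1$. Let $\vv_1,\dots,\vv_d$ and $\om_1,\dots,\om_n$ be two lists of unit vectors in $\real^q$, possibly with repetitions, whose convex hulls contain the balls about $\zero$ of radii $\gamma>0$ and $\gamma'>0$ respectively. If $0<\eps\le\gamma\gamma'/30$, then $s(d,d+n,\eps)\ge d+1+q$.
\end{lemma}

\begin{proof}
Note that $\gamma,\gamma'\le1$. The $\vv_l$ affinely span $\real^q$, so there are $\p_l\in\real^{d-1-q}$ of norm at most $1/4$ for which the points $\bb_l=(\vv_l,\p_l,0)$ are affinely independent. Put $\f_i=(\om_i,\zero,3)$, and let $D$ be the closed ball of radius $\gamma/2$ about $\zero$.

Choose continuous, strictly positive $\alpha_l(\uu)$ on $D$ with $\sum_l\alpha_l(\uu)=1$ and $\sum_l\alpha_l(\uu)\vv_l=\uu$. To do so, give each $\vv_l$ the same small weight, and distribute the remaining weight by barycentric coordinates in a triangulation of $\conv\{\vv_l\}$. Set
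\[
\y(\uu)=(\uu,\p(\uu),t),\qquad\p(\uu)=\sum_l\alpha_l(\uu)\p_l .
\]
For $t=0$ these points form a compact subset of the relative interior of $\conv\{\bb_l\}$. So (a) holds for a small fixed $t\in(0,1)$. Condition (b) holds because $\|\y(\uu)-\bb_l\|^2\le\frac94+\frac14+1<4$ and $R(\uu)>2$.

We have $\|\y(\uu)-\f_i\|^2=B(\uu)-2\langle\uu,\om_i\rangle$, where $B(\uu)=\|\uu\|^2+1+\|\p(\uu)\|^2+(3-t)^2<11$. Let $\uu\in\partial D$. Some $\om_i$ has $\langle\uu,\om_i\rangle\ge\gamma\gamma'/2$, so $R(\uu)^2\le B(\uu)-\gamma\gamma'$. Every $i$ with $\langle\uu,\om_i\rangle\le0$ therefore satisfies
\[
\|\y(\uu)-\f_i\|^2\ge R(\uu)^2+\gamma\gamma'>\Big(1+\frac{\gamma\gamma'}{11}\Big)R(\uu)^2>(1+\eps)^2R(\uu)^2 .
\]
Hence $\uu$ and all $\om_i$ with $i\in I(\uu)$ have positive inner product with $\uu$. This gives (c), and Lemma~\ref{lem:degree} applies.
\end{proof}

\subsection{Application: The tradeoff between sparsity and locality}
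The two examples, together with Theorem~\ref{thm:upper}, give our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $m\ge2d+1$ and $0<\eps\le1/360$. With $C$ as in Theorem~\ref{thm:upper},
\[
\frac1{1600}\min\Big\{d,\frac{\log(2+\eps d)}{\eps}\Big\}\ \le\ s(d,m,\eps)-(d+1)\ \le\ \min\Big\{d,\ C\,\frac{\log(2+\eps m)}{\eps}\Big\}.
\]
If in addition $\eps\le1/(120d)$, then $s(d,m,\eps)=2d+1$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:dense}, it remains to prove the lower bound for $\eps>1/(120d)$. Put
\[
g=\lfloor1/(360\eps)\rfloor,\qquad b=\lfloor\log_3(d/g)\rfloor,\qquad q=gb .
\]
Then $1\le g<d/3$, $b\ge1$, $g3^b\le d$ and $q\le d/3$. Split $\real^q$ into $g$ orthogonal blocks of dimension $b$, and take a maximal $1$-separated subset of the unit sphere of each block. By comparison of volumes, each subset has at most $3^b$ points. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. Every unit vector of $\real^q$ has a block of norm at least $1/\sqrt g$. So we have at most $d$ unit vectors whose convex hull contains the ball of radius $\gamma=1/(2\sqrt g)$.

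Repeat vectors until there are $d$ of them, and use this list for both the $\vv_l$ and the $\om_i$. Since $\eps\le1/(120g)=\gamma^2/30$, Lemma~\ref{lem:prism} gives $s(d,2d,\eps)\ge d+1+q$. Finally, $g\ge1/(720\eps)$ and $d/g\ge360\eps d\ge2+\eps d$, so
\[
q\ge\frac1{720\eps}\cdot\frac12\log_3(2+\eps d)\ge\frac{\log(2+\eps d)}{1600\,\eps}.\qedhere
\]
\end{proof}

When $m=O(d)$, the two sides agree up to a constant factor for all $\eps\le1/360$. They also agree when $m$ is polynomial in $d$ and $d^{-0.99}\le\eps\le1/360$.

\textbf{Dictionary size:} The upper bound becomes false if $m$ is replaced by $d$. Let $d\ge3$, and choose the $\vv_l$ as above with $b=1$ and $q=g=\lfloor d/3\rfloor$. Let the $\om_i$ be a maximal $1$-separated subset of the whole unit sphere of $\real^q$, so that $\gamma'=1/2$. At $\eps=1/(120\sqrt d)$, Lemma~\ref{lem:prism} forces $\lfloor d/3\rfloor$ additional nonzeros with at most $d+3^q$ atoms. At the same $\eps$, dictionaries of polynomial size need only $O(\sqrt d\log d)$.

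\textbf{Inexact reconstruction:} For each dictionary in our lower bounds there is $\delta>0$, depending on the dictionary, such that the bound holds for all continuous $\x:K\to\Delta^m$ with $\|\A\x(\y)-\y\|\le\delta$. In Lemma~\ref{lem:degree}, choose $\delta$ so that the reconstruction of $\y(\uu)$ stays in the open simplices of (a), and use it in place of $\y(\uu)$ when defining $\pi_i$ and $\x^{(i)}$. In Theorem~\ref{thm:gap}, choose $\delta$ below the distance from $\zero$ to every hyperplane spanned by atoms, and below the distance from the segment $[\zero,\y_\a]$ to $\partial\conv S$ for each of the finitely many possible pairs $\a\in S$. The connectedness argument then runs along that segment. The lower bounds thus apply to sufficiently accurate unrolled encoders of any depth.

\section{Conclusion}
The $\ell_0$--$\ell_1$ equivalence of \citet{ttb} depends on the choice of center. When distances are measured from the data point, no continuous $(d+1)$-sparse code guarantees a constant approximation factor in any dimension $d\ge2$. A support radius within $1+\eps$ of the optimum is always attainable with $2d+1$ nonzeros. For $2d+1\le m=O(d)$ and $\eps\le1/360$, the worst-case number of nonzeros is $d+1+\Theta(\min\{d,\eps^{-1}\log(2+\eps d)\})$. Our upper bound is an existence result: it does not control the cost of computing the weights or the Lipschitz constant of the coder. We also leave open the exact dependence on $m$ for very large dictionaries, and whether $d+2$ nonzeros suffice for an approximation factor that depends only on $d$.

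\end{document}
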